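# Optimizer Phase Laws Without Balance or Alignment: Spectral Learning Dynamics from Arbitrary Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabanayagam and Lucey (2026) derived birth, decay and saturation laws for the singular modes of a deep matrix factorization under GD, SignGD, instantaneous Adam, Muon, Shampoo and K-FAC. Their theorem assumes balanced factors, alignment with the target and compatible optimizer states. We remove all three assumptions. For every depth $L$, all widths, every nonzero target and every initialization, each of the six flows (with K-FAC damped) has finite length and converges. The aligned decay exponent is the worst possible one. The aligned birth law holds with matching upper and lower bounds whenever the new mode is comparably small in all layers.

For rank-deficient targets, birth can be polynomially slower than the aligned law predicts, and we find the exact worst case. If the target has rank $r$, mode $k+1$ emerges from a seed $s$ in time $O(s^{-(1-2/n)})$, where $n=\max\{L,\,2\min(L-1,r-k+1)\}$ and $L\ge3$. GD attains this bound for every such target, depth and mode. Exponential saturation persists for full-rank targets and can fail otherwise.

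## 1 Introduction

Normalized and preconditioned optimizers change the order and speed in which a network acquires its spectral components. Deep matrix factorization is a standard model for this effect. In this model, Sabanayagam and Lucey (2026, Theorem 2) compare six optimizers through three phases: the *birth* of a small mode, its *saturation* at a positive target, and the *decay* of a mode whose target is zero.

Their comparison takes place on an invariant manifold where every mode solves a scalar equation. The manifold has measure zero, and for coordinate-wise methods it requires a diagonal target. Off it, singular vectors rotate and modes interact. The conservation laws that control GD are unavailable for the other optimizers, so even boundedness of the factors needs a proof. We therefore ask:

> *Which phase laws belong to the optimizer, and which belong to the aligned initialization?*

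We replace the scalar reduction by an identity for the product of the layer gradients. It holds at every parameter and bounds how fast the loss must move on either side of a plateau. **Our contributions** are:

**(1) A common framework without alignment.** Theorem 1 describes the spectrum and the loss at every nearly stationary parameter, uniformly in the size of the factors. It implies that all six flows are bounded and converge.

**(2) Phase laws from every initialization.** Theorem 2 bounds birth, decay and saturation times for all six optimizers, uniformly in Adam's stabilizer. Proposition 2 treats bounded trajectories of Adam with its moment states.

**(3) The exact worst case.** Theorem 3 shows that our birth exponent is optimal for every target, depth and mode, including the cases where it exceeds the aligned exponent. Proposition 3 shows that the aligned decay coefficient and saturation law do not extend to all trajectories.

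## 2 Related Work

**Training dynamics in matrix factorization.** Aligned mode equations go back to Saxe et al. (2014), and balanced singular value dynamics to Arora et al. (2019). The three phases, the optimizer models and the exponents $p,q$ used below come from Sabanayagam and Lucey (2026). For GD without alignment, Jacot et al. (2021) and Rawal and DeWeese (2026) obtain logarithmic and polynomial times for the first escape from small initialization. Rhee et al. (2026) and Kang et al. (2026) analyze Muon with two factors. The unregularized convergence theorem of the latter assumes bounded factors. Boundedness of Euclidean gradient flow follows from its conservation laws (Bah et al., 2022; Josz and Li, 2023).

**Gradient inequalities.** Josz and Ouyang (2026) compute Kurdyka–Łojasiewicz (KL) exponents at the minimizers of two-factor problems. Elhishi et al. (2026) establish sharp worst-case KL exponents for deep matrix factorization. We claim no novelty for the local form of Corollary 1(i) and (iii), or for the rate it gives to a gradient flow already known to converge.

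A KL exponent describes a neighborhood of a critical point, above its level. Our results need two further estimates. One holds for factors of unbounded size. The other is a sharper inequality *below* each plateau, and it governs birth. Weighting a gradient by the parameter norm is a classical device for excluding escape to infinity (Kurdyka et al., 2000; D'Acunto and Grandjean, 2005). For Adam with memory we use the energy of Barakat and Bianchi (2021) and the cross term of Haraux and Jendoubi (1998).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Frobenius norm. The letters $c,C$ denote positive constants, and $x\asymp y$ means $cy\le x\le Cy$. Singular values are sorted decreasingly and padded with zeros. We set $q=1-1/L$ and $p=2q$.

**Deep matrix factorization.** Let $L\ge2$ and $\theta=(W_1,\dots,W_L)$, with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ of arbitrary widths. Put $d=\min(d_0,d_L)$. The target $M$ has rank $r\ge1$ and singular values $\mu_1\ge\dots\ge\mu_r>0$. Define
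$$W=W_L\cdots W_1,\qquad G=W-M,\qquad \mathcal L=\tfrac12\|G\|^2,\qquad \sigma_i=\sigma_i(W).$$
With $A_\ell=W_{\ell-1}\cdots W_1$ and $B_\ell=W_L\cdots W_{\ell+1}$, the layer gradients are $H_\ell=B_\ell^\top GA_\ell^\top$. Write $H=(H_1,\dots,H_L)$.

For $\mathcal I\subseteq\{1,\dots,r\}$, the *plateau* $\mathcal L_{\mathcal I}=\frac12\sum_{i\notin\mathcal I}\mu_i^2$ is the loss after fitting the modes in $\mathcal I$. Let $\mathcal P$ be the set of plateaus, let $\Delta$ be the least gap between distinct plateaus, and let $\mathcal L_k=\mathcal L_{\{1,\dots,k\}}$.

**Optimizer conventions.** The flows are $\dot W_\ell=-Z_\ell$. We attach a number $\epsilon$ to each optimizer.

| Optimizer | $Z_\ell$ | $\epsilon$ |
|---|---|---|
| GD | $H_\ell$ | $1$ |
| SignGD | a subgradient of the entrywise $\ell_1$ norm at $H_\ell$ | $0$ |
| Instantaneous Adam | $H_\ell/(\lvert H_\ell\rvert+\epsilon)$, entrywise | its stabilizer $\epsilon>0$ |
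| Ideal Muon | a subgradient of the nuclear norm at $H_\ell$ | $0$ |
| Cumulative Shampoo | $(\lambda I+\int_0^tH_\ell H_\ell^\top)^{-1/4}H_\ell(\lambda I+\int_0^tH_\ell^\top H_\ell)^{-1/4}$ | $1$ |
| Damped K-FAC | the solution of $B_\ell^\top B_\ell Z_\ell A_\ell A_\ell^\top+\lambda Z_\ell=H_\ell$ | $1$ |

Here $\lambda>0$. For SignGD and Muon, a trajectory is any absolutely continuous solution of the differential inclusion, stopped at its first critical point. This includes the selections $\operatorname{sign}(H_\ell)$ and $\operatorname{polar}(H_\ell)$, as well as sliding motions. We omit undamped K-FAC, which for invertible factors gives $\dot W=-LG$ without any alignment (cf. Bernacchia et al., 2018).

**Proposition 1 (Product of the layer gradients).** *For any matrices $G_1,\dots,G_L$ of the shape of $M$, put $\hat H_\ell=B_\ell^\top G_\ell A_\ell^\top$. Then*
$$\hat H_L\cdots\hat H_1=G_LW^\top G_{L-1}\cdots W^\top G_1,\qquad \hat H_LW_L^\top=G_LW^\top,\qquad W_1^\top\hat H_1=W^\top G_1.$$

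*Proof.* Use $B_\ell A_{\ell+1}=W$, $A_1=I$ and $B_L=I$. ∎

## 4 A Common Framework Without Alignment

Define
$$\mathfrak h(\theta)=\min_{G_1,\dots,G_L}\ \max_\ell\Big(\|B_\ell^\top G_\ell A_\ell^\top\|+\|G_\ell-G\|\Big),\qquad \eta=(1+\|\theta\|)\,\mathfrak h(\theta).$$
Taking $G_\ell=G$ shows that $\mathfrak h\le\|H\|$. The freedom to perturb $G$ is needed for K-FAC. Also set
$$\nu_k=\min(L-1,\ r-k+1),\qquad n_k=\begin{cases}L,&r=d,\\ \max(L,\,2\nu_k),&r<d.\end{cases}$$

**Theorem 1 (Modes of a nearly stationary network).** *Fix $E>0$. There are $\eta_0,C>0$, depending only on $M,L,E$, with the following property. If $\mathcal L\le E$ and $\eta\le\eta_0$, then there are $\mathcal I\subseteq\{1,\dots,r\}$ and $u\ge0$ such that, with $k=|\mathcal I|$:*

*(a) The values $\sigma_1,\dots,\sigma_k$ are within $C\eta$ of $(\mu_i)_{i\in\mathcal I}$, and $\sigma_{k+1}\le C\eta^{L/(2L-1)}$.*

*(b) We have $u\le C\sigma_{k+1}$. If $r=d$ then $u=0$. If $k=r$ then $\|G\|\le u+C\eta$.*

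*(c) We have $|\mathcal L-\mathcal L_{\mathcal I}-u^2/2|\le C\eta(\eta+u)^{1/(L-1)}$.*

*(d) If $\mathcal L<\mathcal L_{\mathcal I}$, then $\mathcal L_{\mathcal I}-\mathcal L+u^2/2\le C\eta\big(\eta^{1/(L-1)}+u^{1/\nu_k}\big)$.*

The number $u$ measures the part of $W$ lying in unsupported directions. The theorem and its corollary are proved in Appendix A.

**Corollary 1 (Slopes near a plateau).** *Fix $b\in(0,\mu_r)$. On $\{\mathcal L\le E\}$ the following hold, with constants depending only on $M,L,E,b$.*

*(i) We have $\eta\ge c\operatorname{dist}(\mathcal L,\mathcal P)^{1-1/(2L)}$.*

*(ii) Let $k<r$ and $g=\mathcal L_k-\mathcal L\in(0,\Delta/2]$. Then $\eta\ge cg^{1-1/n_k}$. If also $\sigma_{k+1}\le2g^q$, then $\eta\ge cg^q$.*

*(iii) If $\|G\|\le b$, then $\eta\ge c\|G\|^{1+q}$ and $\|G\|\le C(\eta+\sigma_{r+1})$.*

## 5 Optimizer Specific Results

Fix a threshold $b\in(0,\mu_r)$.

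**Birth.** Without alignment, a small singular value may point away from the target, so we measure a seed by the loss it removes. For $0\le k<r$, mode $k+1$ has *seed* $s>0$ at time $t_0$ if $\mathcal L(t_0)=\mathcal L_k-s$. Its birth time is
$$T^{\rm birth}=\inf\{t\ge0:\sigma_{k+1}(t_0+t)\ge b\}.$$
The seed is *$K$-spread* if $\sigma_{k+1}(W_\ell(t_0))^L\le Ks$ for every $\ell$. A spread seed is comparable to $\sigma_{k+1}(t_0)$, by (8) below. Write
$$\Phi_2(s)=\log(1/s),\qquad \Phi_n(s)=s^{-(1-2/n)}\quad(n>2).$$

**Decay and saturation.** If $\|G(t_0)\|=s\le b$ and $0<\delta<s$, let $T^{\rm fit}(s,\delta)$ be the further time needed to reach $\|G\|\le\delta$. From then on every singular value stays within $\delta$ of its target, whether that target is positive or zero.

**Theorem 2 (Optimizer phase laws from every initialization).** *Run any of the six flows from any $\theta(0)$ with $\|\theta(0)\|\le R$. The constants $c,C,s_0$ depend only on $M$, the architecture and $R,b,K,\lambda$. In particular, they do not depend on Adam's stabilizer.*

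1. ***Convergence.*** *The trajectory has length at most $C$ and converges to a critical point. If $\epsilon=0$, it arrives by time $C$. If $\epsilon>0$, then $\mathcal L(t)-\mathcal L(\infty)=O(t^{-2/p})$ as $t\to\infty$.*

2. ***Birth.*** *Every seed $s\le s_0$ of mode $k+1$ satisfies*
$$T^{\rm birth}\le C\big(1+\epsilon\,\Phi_{n_k}(s)\big).$$
*If the seed is $K$-spread, then*
$$c\big(1+\epsilon\,\Phi_L(s)\big)\le T^{\rm birth}\le C\big(1+\epsilon\,\Phi_L(s)\big).$$

3. ***Decay.*** *We have*
$$T^{\rm fit}(s,\delta)\le C\big(s^{1/L}-\delta^{1/L}+\epsilon(\delta^{-p}-s^{-p})\big).$$
*Suppose that $\epsilon>0$, that $W(t)\to M$, and that every limiting factor has rank $r$. Then either $\|G\|$ decays exponentially, or $\sigma_{r+1}(t)\asymp\|G(t)\|\asymp t^{-1/p}$ as $t\to\infty$.*

4. ***Saturation.*** *If $r=d$, then $T^{\rm fit}(s,\delta)\le C\big(s-\delta+\epsilon\log(s/\delta)\big)$.*

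*In the statements about $t\to\infty$, the implied constants may also depend on the trajectory and on $\epsilon$.*

The proof is in Appendix B. The table summarizes the times for small $s$ and $\delta$.

| Optimizer | Birth, spread seed | Birth, any seed | Decay | Saturation ($r=d$) |
|---|---|---|---|---|
| GD, Shampoo, K-FAC | $\Theta(\Phi_L)$ | $O(\Phi_{n_k})$ | $O(\delta^{-p})$ | $O(\log\frac1\delta)$ |
| SignGD, Muon | $\Theta(1)$ | $O(1)$ | $O(s^{1/L})$ | $O(s)$ |
| Adam | $\Theta(1+\epsilon\Phi_L)$ | $O(1+\epsilon\Phi_{n_k})$ | $O(s^{1/L}+\epsilon\delta^{-p})$ | $O(s+\epsilon\log\frac1\delta)$ |

**Interpretation of Theorem 2.** The function $\Phi_L$ is the birth barrier of the aligned theory. A balanced aligned state with $k$ fitted modes and all other modes at a common small amplitude has a spread seed. So does $\theta(0)=\alpha\theta_0$ for small $\alpha$, with $k=0$ and $s\asymp\alpha^L$, whenever $\langle M,W(\theta_0)\rangle>0$. A Gaussian direction $\theta_0$ satisfies this with probability one half. For Adam, the splitting into a SignGD time and $\epsilon$ times a GD time holds up to constants for nondiagonal targets.

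> *The contrast between the optimizers survives without alignment. SignGD and Muon finish each phase in bounded time. Positive stabilization or damping restores the GD birth barrier.*

The Adam flow with memory is, entrywise,
$$\dot\theta=-\frac{m}{\sqrt v+\epsilon},\qquad\tau_m\dot m=H-m,\qquad\tau_v\dot v=H^2-v,\qquad m(0)=v(0)=0.$$

**Proposition 2 (Adam with memory).** *Let $\epsilon>0$ and $0<\tau_m<4\tau_v$, and suppose $\sup_t\|\theta(t)\|\le R$. Then part 2 of Theorem 2 holds for seeds at $t_0=0$, with constants depending also on $\epsilon,\tau_m,\tau_v$. If $W(t)\to M$, then $\|G(t)\|=O(t^{-1/p})$, and the decay is exponential when $r=d$.*

The proof is in Appendix C.

## 6 Where the Aligned Laws Fail

The next two results, proved in Appendix D, show that the case distinctions in Theorem 2 are necessary.

**Theorem 3 (The birth exponent is exact).** *Let the hidden widths be at least $r$, and let $0\le k<r$. There is a bounded family of initializations whose seeds $s$ for mode $k+1$ tend to zero and for which GD satisfies $T^{\rm birth}\asymp\Phi_{n_k}(s)$.*

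Thus the worst birth exponent is $2-2/n_k$, while the aligned exponent is $2-2/L$. For $L=3$ and any rank-deficient target, birth can take time of order $s^{-1/2}$, against $s^{-1/3}$ in the aligned model.

To see the mechanism, take $M=e_1e_1^\top$ and $W=(a,1)^\top x\,(a',1)$, with three small scalars $a,a',x$. The loss is approximately $\frac12-xaa'+\frac12x^2$. The middle factor relaxes to $aa'$, leaving the quartic gain $\frac12(aa')^2$ in place of a cubic one.

> *A mode that starts in an unsupported direction is held down by the loss while it rotates toward the target. This creates a barrier that the aligned model does not contain.*

**Proposition 3 (Polynomial saturation).** *Let $L=2$, let all widths be $2$, and let $M=e_1e_1^\top$. For arbitrarily large $\kappa$ there is a GD trajectory with*
$$\sigma_2(t)\sim\frac{\kappa}{2t},\qquad 1-\sigma_1(t)\sim\frac{\kappa^2-1}{4t^2}.$$

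In the balanced aligned model, $\sigma_2\sim1/(2t)$ and $\sigma_1$ saturates exponentially.

## 7 Conclusion

The aligned exponents govern decay in the worst case, birth from spread seeds, and all three phases for full-rank targets. For rank-deficient targets, rotation through unsupported directions can slow both birth and saturation. The worst birth exponent is determined exactly by the depth and the number of modes still to be learned.

Our bounds give exponents rather than exact coefficients. They hold at fixed damping, so they do not resolve the intermediate regimes of Shampoo and K-FAC as $\lambda\to0$. The limit in Theorem 2 may be a saddle, as it must be for some initializations. We have not proved boundedness for Adam with memory.

## Appendix A: Singular Modes Without Alignment

### A.1 Proof of Theorem 1

All implied constants depend only on $M,L,E$, and $\eta_0$ is sufficiently small. Take $G_1,\dots,G_L$ attaining $\mathfrak h$. The matrix $W$ is bounded because $\mathcal L\le E$. Proposition 1 therefore gives
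$$G_\ell=G+O(\eta),\quad GW^\top=O(\eta),\quad W^\top G=O(\eta),\quad G_LW^\top\cdots W^\top G_1=O(\eta^L).\tag{1}$$

**Step 1: the fitted modes.** Let $(\sigma,\mathbf a,\mathbf b)$ be a singular triple of $W$. By (1), both $\sigma(\sigma\mathbf a-M\mathbf b)$ and $\sigma(\sigma\mathbf b-M^\top\mathbf a)$ are $O(\eta)$. The symmetric matrix $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ has spectrum in $\{0,\pm\mu_i\}$. Hence $\sigma\le\mu_r/2$ implies $\sigma^2=O(\eta)$.

Let $k$ be the number of singular values above $\mu_r/2$. In singular bases of $W$, write $W=\operatorname{diag}(\Sigma,S)$, where $\Sigma$ is $k\times k$ and $\|S\|^2=O(\eta)$. By (1), the first $k$ rows and columns of $G$ are $O(\eta)$. Thus $M=\operatorname{diag}(\Sigma,M')+O(\eta)$, where $M'$ is the lower right block of $M$.

Weyl's inequality matches the entries of $\Sigma$, up to $O(\eta)$, with $(\mu_i)_{i\in\mathcal I}$ for some set $\mathcal I$ of size $k$. It matches the singular values of $M'$ with the remaining ones of $M$. Replacing the singular values of $M'$ by their matches gives a matrix $N=M'+O(\eta)$ of rank $j=r-k$, with nonzero singular values $(\mu_i)_{i\notin\mathcal I}$.

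We need the second-order estimate
$$\tfrac12\|M'\|^2=\mathcal L_{\mathcal I}+O(\eta^2).\tag{2}$$
Let $Q$ project onto the last $d_0-k$ input coordinates. Then $\|M'\|^2=\operatorname{tr}(QM^\top M)+O(\eta^2)$ and $[Q,M^\top M]=O(\eta)$. The spectral projectors $\Pi_\alpha$ of $M^\top M$ therefore satisfy $\Pi_\alpha Q\Pi_\beta=O(\eta)$ for $\alpha\ne\beta$. For $Q_\alpha=\Pi_\alpha Q\Pi_\alpha$ we get
$$Q_\alpha-Q_\alpha^2=\sum_{\beta\ne\alpha}\Pi_\alpha Q\Pi_\beta Q\Pi_\alpha=O(\eta^2).$$
So $\operatorname{tr}Q_\alpha$ is within $O(\eta^2)$ of an integer between $0$ and $\operatorname{rank}\Pi_\alpha$. It follows that $\frac12\|M'\|^2$ is within $O(\eta^2)$ of some plateau. It is also within $O(\eta)$ of $\mathcal L_{\mathcal I}$, and distinct plateaus are at least $\Delta$ apart. This proves (2).

If $\eta=0$, then $S=0$ and the theorem holds with $u=0$. Assume $\eta>0$ from now on.

**Step 2: the unsupported block.** The lower right blocks of $W^\top G$ and $GW^\top$, together with $\|S\|^2=O(\eta)$, show that $S^\top N$ and $NS^\top$ are $O(\eta)$. Rotate the bases of this block so that $N=\operatorname{diag}(D,0)$, with $D$ a $j\times j$ diagonal matrix whose entries are at least $\mu_r$. Then
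$$S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&U\end{pmatrix},\qquad S_{11},S_{12},S_{21}=O(\eta).$$
Set $u=\|U\|$, $\omega=u+\eta$ and $X=-S_{11}^\top D/\eta$. Then $X=O(1)$, $\|S\|=O(\omega)$ and $\omega^2=O(\eta)$.

We have $u\le\|S\|\le\sqrt d\,\sigma_{k+1}$. The block $U$ has size $(d_L-r)\times(d_0-r)$, so it is empty if $r=d$. If $k=r$, then $N=0$ and $G=\operatorname{diag}(0,U)+O(\eta)$. This proves (b).

Expanding $\mathcal L=\frac12\|S-M'\|^2+O(\eta^2)$ and using (2) gives
$$\mathcal L=\mathcal L_{\mathcal I}+\tfrac12u^2+\eta\operatorname{tr}X+O(\eta\omega).\tag{3}$$

**Step 3: the product identity.** Split $W=W'+W''$ with $W'=\operatorname{diag}(\Sigma,0)$. The product of any $G_\ell$ with $W'^\top$ or $W''^\top$, in either order, is $O(\eta)$. Moreover $G_\ell W'^\top G_{\ell-1}=O(\eta^2)$. So when we expand the last expression in (1), every term containing $W'$ is $O(\eta^L)$.

The remaining term involves only $S$ and the lower right blocks $F_\ell=\operatorname{diag}(-D,U)+O(\eta)$ of the $G_\ell$. It gives $F_LJ=O(\eta)$, where $J=J_{L-1}\cdots J_1$ and
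$$J_\ell=\frac{S^\top F_\ell}{\eta}=\begin{pmatrix}X+O(\eta)&O(\omega)\\O(1)&U^\top U/\eta+O(\omega)\end{pmatrix}.$$
These matrices are bounded. The diagonal blocks of $J$ therefore satisfy
$$J^{11}=O(\eta),\qquad UJ^{22}=O(\eta).\tag{4}$$
Up to $O(\omega)$, each $J_\ell$ is block triangular. Hence
$$J^{11}=X^{L-1}+O(\omega),\qquad J^{22}=(U^\top U/\eta)^{L-1}+O(\omega).$$
Since $u\omega=O(\eta)$, (4) gives $u^{2L-1}=O(\eta^L)$. With $\|S\|=O(\omega)$, this completes (a).

Let $x$ be the spectral radius of $X$, with $x=0$ if $j=0$. By (4), $x^{L-1}=O(\omega)$. Since $|\operatorname{tr}X|\le jx$, (3) proves (c).

**Step 4: below the plateau.** If $\nu_k=L-1$, then (d) follows from (c). Otherwise $\nu_k=j+1<L-1$, and by (3) it suffices to prove
$$x=O\big(\eta^{1/(L-1)}+\omega^{1/(j+1)}\big).$$
We may assume $\omega\le\zeta x^{j+1}$, where $\zeta>0$ is a small constant chosen below. Then $j\ge1$ and $0<x\le1$. Because $\mathcal L<\mathcal L_{\mathcal I}$, (3) gives $u^2/\eta=O(x)$.

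Put $X$ in upper triangular Schur form and rescale by $\operatorname{diag}(1,x,\dots,x^{j-1})$. This gives a complex matrix $V$ with $V=O(1)$, $V^{-1}=O(x^{1-j})$ and $\tilde X:=V^{-1}XV/x=O(1)$. Conjugating $J_\ell$ by $\operatorname{diag}(V,x^{-1}I)$ and dividing by $x$ yields
$$\begin{pmatrix}\tilde X+O(\zeta)&O(\zeta)\\O(1)&O(1)\end{pmatrix}.$$
Consequently $V^{-1}J^{11}V/x^{L-1}=\tilde X^{L-1}+O(\zeta)$.

The matrix $\tilde X^{L-1}$ has spectral radius one, and the spectral radius is uniformly continuous on bounded sets. For small $\zeta$, the spectral radius of $J^{11}$ is therefore at least $x^{L-1}/2$. By (4), $x^{L-1}=O(\eta)$. ∎

### A.2 Proof of Corollary 1

Each claim is trivial when $\eta$ exceeds a fixed constant. We may therefore take $\eta$ small and apply Theorem 1.

(i) Parts (a)–(c) give $|\mathcal L-\mathcal L_{\mathcal I}|\le C\eta^{2L/(2L-1)}$.

(ii) For small $\eta$, the last bound forces $\mathcal L_{\mathcal I}=\mathcal L_k$. Hence $|\mathcal I|\ge k$, $\nu_{|\mathcal I|}\le\nu_k$ and $u\le C\sigma_{k+1}$. By (d) and Young's inequality,
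$$g+\tfrac12u^2\le C\eta^{1/q}+C\eta u^{1/\nu_k}\le C\eta^{1/q}+C'\eta^{2\nu_k/(2\nu_k-1)}+\tfrac12u^2.$$
If $r=d$, then $u=0$ and the first inequality suffices. In both cases $g\le C\eta^{n_k/(n_k-1)}$. If $\sigma_{k+1}\le2g^q$, then (c) gives $g\le C\eta^{1/q}+C\eta g^{1/L}$, so $\eta\ge cg^q$.

(iii) The least positive plateau is $\mu_r^2/2>b^2/2$. So $\operatorname{dist}(\mathcal L,\mathcal P)\ge c\mathcal L$, and (i) gives the first claim. For small $\eta$ we must have $|\mathcal I|=r$, and (b) gives the second. ∎

## Appendix B: Optimizer Specific Phase Laws

Write $\mathcal D=-\dot{\mathcal L}=\sum_\ell\langle H_\ell,Z_\ell\rangle$ and $\gamma=\|H\|$. Differential statements hold almost everywhere, and $0/0$ is read as $0$. Let $E$ bound the loss on the ball of radius $R$.

### B.1 Finite length and passage times

**Lemma 1.** *Every trajectory in Theorem 2 exists for all time, has length at most $C$, and satisfies*
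$$\mathcal D\ge\frac{c\gamma^2}{\gamma+\epsilon},\qquad\|\dot\theta\|\le\frac{C\gamma}{\gamma+\epsilon},\qquad\gamma\ge c\eta.\tag{5}$$

*Proof.* We first show, without any bound on $\theta(t)$, that $\mathcal D\ge c\,\mathfrak h\|\dot\theta\|$ and that $\mathcal D=0$ implies $\dot\theta=0$.

- *GD.* Here $\mathcal D=\gamma^2$ and $\|\dot\theta\|=\gamma$.
- *SignGD and Muon.* Before stopping, $\mathcal D$ is the sum of the entrywise $\ell_1$ norms or nuclear norms of the $H_\ell$. So $\mathcal D\ge\gamma>0$ and $\|\dot\theta\|\le C$.
- *Adam.* Let $\gamma_\infty\asymp\gamma$ be the largest absolute entry of $H$. Then $\mathcal D\ge\gamma_\infty^2/(\gamma_\infty+\epsilon)$ and $\|\dot\theta\|\le C\gamma_\infty/(\gamma_\infty+\epsilon)$.
- *Shampoo.* We use the usual AdaGrad argument. With $h=\int_0^t\gamma^2$, the preconditioner has eigenvalues in $[(\lambda+h)^{-1/2},\lambda^{-1/2}]$. Integrating $\mathcal D\ge\dot h/\sqrt{\lambda+h}$ gives $\sqrt{\lambda+h}\le\sqrt\lambda+E/2$. Thus $\mathcal D\ge c\gamma^2$ and $\|\dot\theta\|\le C\gamma$.
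- *K-FAC.* Put $G_\ell=G-B_\ell Z_\ell A_\ell$. The defining equation gives $B_\ell^\top G_\ell A_\ell^\top=\lambda Z_\ell$ and $\mathcal D=\sum_\ell(\lambda\|Z_\ell\|^2+\|G_\ell-G\|^2)$. So $\mathfrak h$ and $\|\dot\theta\|$ are both at most $C\sqrt{\mathcal D}$.

At almost every time with $\mathcal L\in\mathcal P$ we have $\mathcal D=0$, hence $\dot\theta=0$. At the other times, $\|\dot\theta\|/(1+\|\theta\|)\le C\mathcal D/\eta$. Corollary 1(i) now gives
$$\int\frac{\|\dot\theta\|}{1+\|\theta\|}\,dt\le C\int_0^E\operatorname{dist}(y,\mathcal P)^{-1+1/(2L)}\,dy<\infty.$$
This bounds $\log(1+\|\theta\|)$, and then the length. In particular there is no blow-up.

On the resulting ball, $\gamma$ is bounded, $\eta\le C\gamma$, and the K-FAC preconditioner has eigenvalues between positive constants. Together with the list above, this gives (5). ∎

Three consequences of (5) will be used repeatedly. First, $\|\dot\theta\|\le C\mathcal D/\gamma$. Second, suppose $\gamma>0$ and $\gamma\ge\psi(\mathcal L)$ while the loss falls from $y_1$ to $y_2$. This takes time
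$$T\le C\int_{y_2}^{y_1}\Big(\frac1{\psi(y)}+\frac\epsilon{\psi(y)^2}\Big)dy.\tag{6}$$
Third, $\|\dot\theta\|\le C$ and $\epsilon\|\dot\theta\|^2\le C\mathcal D$. By Cauchy–Schwarz, a piece of trajectory of length at least $\Lambda$, on which the loss falls by at most $\Xi$, takes time
$$T\ge c\big(\Lambda+\epsilon\Lambda^2/\Xi\big).\tag{7}$$

### B.2 Proof of Theorem 2

**Convergence.** Finite length gives a limit. It is critical because $\int\gamma^2/(\gamma+\epsilon)\,dt<\infty$. Corollary 1(i) then gives $\mathcal L(\infty)\in\mathcal P$.

If $\epsilon=0$, apply (6) with $\psi(y)=c\operatorname{dist}(y,\mathcal P)^{1-1/(2L)}$ to bound the time before stopping. If $\epsilon>0$, then $y=\mathcal L-\mathcal L(\infty)$ eventually satisfies $\dot y\le-cy^{1+q}$. Hence $y=O(t^{-1/q})=O(t^{-2/p})$.

**Birth: comparing the seed with the mode.** For $t\ge t_0$, let $g=\mathcal L_k-\mathcal L\ge s$ and $\rho=\max_\ell\sigma_{k+1}(W_\ell)$. The function $\rho$ is 1-Lipschitz in $\theta$. We claim that
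$$cg\le\sigma_{k+1}\le C_1\rho^L.\tag{8}$$
Mirsky's inequality gives
$$\mathcal L\ge\tfrac12\sum_{i\le r}(\sigma_i-\mu_i)^2\ge\mathcal L_k-\sigma_{k+1}\sum_{i>k}\mu_i,$$
which is the first bound. If $k\ge1$, the same inequality at $k-1$ gives $\sigma_k\ge c$, because $\mathcal L_{k-1}-\mathcal L\ge\mu_k^2/2$. The second bound now follows from Horn's inequality
$$\prod_{i\le k+1}\sigma_i\le\prod_\ell\prod_{i\le k+1}\sigma_i(W_\ell)\le C\rho^L.$$

**Birth: upper bounds.** Fix a small $g_0\le\min(\Delta/4,1/2)$, and take $s_0\le g_0$. By Corollary 1(ii) and (6), $g$ reaches $g_0$ within time
$$C\int_s^{g_0}\big(g^{-1+1/n_k}+\epsilon g^{-2+2/n_k}\big)dg\le C\big(1+\epsilon\Phi_{n_k}(s)\big).$$
Afterwards $\sigma_{k+1}\ge cg_0$ by (8). As long as $\sigma_{k+1}<b$, Theorem 1(a) forces $\eta\ge c$. By (5), this last stage takes time at most $C(1+\epsilon)$. This proves the general upper bound.

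Now let the seed be $K$-spread. As long as $g\le g_0$ and $\sigma_{k+1}\le g^q$, Corollary 1(ii) gives $\gamma\ge cg^q$. Hence $\|\dot\theta\|\le C_2\frac{d}{dt}g^{1/L}$, with $C_2$ independent of $g_0$. Integrating from $t_0$ and using (8),
$$\rho\le(K^{1/L}+C_2)\,g^{1/L},\qquad\sigma_{k+1}\le C_3g,\qquad C_3:=C_1(K^{1/L}+C_2)^L.$$
Choose $g_0$ so that $C_3g<g^q$ on $(0,g_0]$. Then $\sigma_{k+1}<g^q$ holds at $t_0$, and by continuity it persists until $g=g_0$. The preceding integral therefore applies with $L$ in place of $n_k$.

**Birth: lower bound.** Choose $\rho_*>0$ with $C_1\rho_*^L<b$. By (8), $\rho$ must pass $\rho_*$ before birth. Let $x_i=2^i(Ks)^{1/L}$, so that $\rho(t_0)\le x_0$.

Take $i\ge0$ with $x_{i+1}\le\rho_*$. Between the first times at which $\rho=x_i$ and $\rho=x_{i+1}$, the trajectory has length at least $x_i$. By (8), the loss falls by at most $Cx_i^L$ on this interval. By (7), the interval lasts at least $c(x_i+\epsilon x_i^{2-L})$. Summing over $i$ gives $c(1+\epsilon\Phi_L(s))$ when $s_0$ is small.

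**Decay and saturation: upper bounds.** Let $e=\|G\|\le b$. Corollary 1(iii) gives $\gamma\ge ce^{1+q}$. Since $d\mathcal L=e\,de$, (6) yields
$$T^{\rm fit}\le C\int_\delta^s\big(e^{-q}+\epsilon e^{-1-p}\big)de,$$
which is the bound in part 3. If $r=d$, then $\sigma_{r+1}=0$ and the same corollary gives $\gamma\ge ce$. The integrand becomes $1+\epsilon/e$, which proves part 4.

**Decay: the dichotomy.** We work at late times, with constants depending on the trajectory and on $\epsilon$. We may assume $e>0$ throughout. The remaining length is at most $C\int_0^ey^{-q}dy\le Ce^{1/L}$. Since the limiting factors have rank $r$, this gives $\sigma_{r+1}(W_\ell)\le Ce^{1/L}$.

Let $w=\|\wedge^{r+1}W\|$. Then $w\asymp\sigma_{r+1}$, and so $w\le C_0e$. The exterior power is the product of the matrices $\wedge^{r+1}W_\ell$, each of norm $O(e^{1/L})$. Hence
$$|\dot w|\le Ce^q\|\dot\theta\|\le Ce^q\gamma.\tag{9}$$
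By Corollary 1(iii), there is $c_0\in(0,C_0)$ such that $w\le2c_0e$ implies $\gamma\ge ce$. In that region, at late times,
$$\frac d{dt}(w-c_0e)\ge\gamma\big(c\gamma/e-Ce^q\big)>0.$$
So there are two cases. In the first, $w<c_0e$ at all late times. Then $\gamma\ge ce$, and $e$ decays exponentially.

In the second, $c_0e\le w\le C_0e$ at all late times. For large $t$, choose $t'<t$ with $e(t')=2C_0e(t)/c_0$. Then $w(t')-w(t)\ge C_0e(t)$. By (9), the length on $[t',t]$ is at least $ce(t)^{1/L}$, while the loss falls by at most $Ce(t)^2$. So (7) gives $t\ge ce(t)^{-p}$. Together with the upper bound, this yields $\sigma_{r+1}\asymp e\asymp t^{-1/p}$. ∎

## Appendix C: Adam With Memory

*Proof of Proposition 2.* Since $\theta$ is bounded, so are $H$, $m$, $v$ and $\nabla^2\mathcal L$. Let
$$\mathcal K=\sum_i\frac{m_i^2}{\sqrt{v_i}+\epsilon}\asymp\|m\|^2,\qquad\mathcal E=\mathcal L+\frac{\tau_m}2\mathcal K.$$
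Each $e^{t/\tau_v}v_i$ is $C^1$ and nondecreasing. So $\sqrt{v_i}$ is locally absolutely continuous, with derivative at least $-\sqrt{v_i}/(2\tau_v)$. Differentiating gives
$$\dot{\mathcal E}\le-\Big(1-\frac{\tau_m}{4\tau_v}\Big)\mathcal K,\qquad\frac d{dt}\langle H,m\rangle\ge\frac{\gamma^2}{2\tau_m}-C\|m\|^2.$$
Put $\mathcal V=\mathcal E-\zeta\langle H,m\rangle$ and $\tilde\gamma^2=\gamma^2+\|m\|^2$. For small $\zeta>0$, using $\gamma^2\le C\mathcal L$,
$$-\dot{\mathcal V}\ge c\tilde\gamma^2,\qquad\|\dot\theta\|\le C\tilde\gamma,\qquad|\mathcal V-\mathcal L|\le C\tilde\gamma^2,\qquad\mathcal V\ge\mathcal L/2.$$
Also $\mathcal V(0)=\mathcal E(0)=\mathcal L(0)$ and $\mathcal L\le\mathcal E\le\mathcal L(0)$. So (8) remains valid.

For the upper birth bounds, let $\tilde g=\mathcal L_k-\mathcal V$, which increases from $s$. At each time, either $\tilde\gamma^2\ge c\tilde g$ or $\tilde g/2\le g\le2\tilde g$. Both $1-1/n_k$ and $q$ are at least $1/2$, so in either case we obtain the three estimates used in B.2:

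- $\tilde\gamma\ge c\tilde g^{1-1/n_k}$ when $\tilde g\le g_0$;
- $\tilde\gamma\ge c\tilde g^q$ when, in addition, $\sigma_{k+1}\le\tilde g^q$;
- $\tilde\gamma\ge c$ when $\tilde g\ge g_0$ and $\sigma_{k+1}<b$.

The proof in B.2 now applies to $(\mathcal V,\tilde g,\tilde\gamma)$. For the lower bound, use $\mathcal E$ in place of the loss in (7). This is allowed because $\|\dot\theta\|\le C$, $\|\dot\theta\|^2\le-C\dot{\mathcal E}$ and $0\le\mathcal L_k-\mathcal E\le g\le C\rho^L$.

If $W\to M$, Corollary 1(iii) eventually gives $\mathcal V\le C\tilde\gamma^{2/(1+q)}$, and $\mathcal V\le C\tilde\gamma^2$ when $r=d$. Thus $\dot{\mathcal V}\le-c\mathcal V^{1+q}$, or $\dot{\mathcal V}\le-c\mathcal V$ when $r=d$. The rates follow from $\mathcal L\le2\mathcal V$. ∎

## Appendix D: Slow Trajectories

### D.1 Proof of Theorem 3

The upper bound is part of Theorem 2. If $n_k=L$, take an aligned balanced state with $k$ fitted modes, one small mode and no others. Its seed is spread, so Theorem 2 gives the lower bound.

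Otherwise $r<d$ and $n_k=2\nu$, where $\nu=\nu_k\ge2$. Put $j=\nu-1\le\min(L-2,r-k)$. GD preserves block diagonal structure in singular bases of $M$. We use three blocks. The first fits the top $k$ modes exactly, the third has zero weights, and both are stationary.

The second block has hidden width $j$ and a $\nu\times\nu$ target $N$ with singular values $\mu_{k+1},\dots,\mu_{k+j},0$. Choose its bases so that $N_{\alpha+1,\alpha}=\mu_{k+\alpha}$ and all other entries vanish. From now on $\theta$ and $W$ refer to this block, so that
$$\mathcal L-\mathcal L_k=\tfrac12\|W\|^2-\langle W,N\rangle.$$
Define $\theta^*$ by
$$W_1^*=(0\ \ I_j),\qquad W_{i+1}^*=P_i:=I_j-e_ie_i^\top\quad(1\le i\le j),\qquad W_L^*=\binom{I_j}{0},$$
with any other layers equal to $I_j$. The product at $\theta^*$ is zero.

**Step 1: triangular coordinates.** We claim that near $\theta^*$ one can write $W=O_+YO_-^\top$, with $O_\pm$ orthogonal and $Y$ strictly upper triangular. Moreover, $\theta\mapsto(O_+,O_-,Y)$ is a smooth submersion taking $\theta^*$ to $(I,I,0)$.

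Consider the map that sends orthogonal $O_0,\dots,O_j$ and upper triangular $R_1,\dots,R_j$ to $(O_iR_iO_{i-1}^\top)_{i\le j}$. Its derivative at $O_i=I$, $R_i=P_i$ is $\Omega_iP_i-P_i\Omega_{i-1}+\dot R_i$, with $\Omega_i$ skew. For $\alpha>\beta$, the $(\alpha,\beta)$ entry of the $i$th component is
$$\mathbf 1_{i\ne\beta}\,(\Omega_i)_{\alpha\beta}-\mathbf 1_{i\ne\alpha}\,(\Omega_{i-1})_{\alpha\beta}.$$
These $j$ numbers can be prescribed. Set $(\Omega_\beta)_{\alpha\beta}=0$, solve the equations $i=\beta,\dots,1$ for $(\Omega_{i-1})_{\alpha\beta}$, and solve the equations $i=\beta+1,\dots,j$ for $(\Omega_i)_{\alpha\beta}$. The $\dot R_i$ supply the remaining entries. So the map is a submersion and has a smooth local section through the base point.

This gives $W_{j+1}\cdots W_2=O_j\bar YO_0^\top$ with $\bar Y$ upper triangular. Since $\bar Y(\theta^*)=0$, its derivative at $\theta^*$ equals that of the product. Perturbing $W_{i+1}$ by $e_ie_\beta^\top$, with $\beta\ge i$, changes the product by $e_ie_\beta^\top$. Hence $\bar Y$ is a submersion onto the upper triangular matrices.

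Finally, take the smooth QR and RQ factorizations
$$W_L\cdots W_{j+2}\,O_j=O_+\binom{R_+}{0},\qquad O_0^\top W_1=(0\ \ R_-)\,O_-^\top,$$
with $R_\pm$ upper triangular and near $I_j$. Set $Y=\binom{R_+}{0}\bar Y\,(0\ \ R_-)$. At $\theta^*$, varying $W_L$ and $W_1$ moves $O_+$ and $O_-$ freely and leaves $Y=0$. This proves the claim.

**Step 2: the loss.** Let $\tilde N=O_+^\top NO_-$, and let $\tilde N^+$ be its strictly upper triangular part. Then
$$\mathcal L-\mathcal L_k=\tfrac12\|Y-\tilde N^+\|^2-\tfrac12\|\tilde N^+\|^2.$$
For $\alpha\le\beta$, the derivative of $\tilde N_{\alpha\beta}$ at $O_\pm=I$, in the skew directions $\Omega_\pm$, is
$$-\mathbf 1_{\beta<\nu}\,\mu_{k+\beta}(\Omega_+)_{\alpha,\beta+1}+\mathbf 1_{\alpha>1}\,\mu_{k+\alpha-1}(\Omega_-)_{\alpha-1,\beta}.$$
It vanishes for the corner entry $\phi=\tilde N_{1\nu}$, and the other such derivatives are linearly independent.

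We can therefore take the following local coordinates, centered at $\theta^*$:

- $y=Y-\tilde N^+$;
- $z$, the strictly upper entries of $\tilde N$ other than $\phi$;
- $x$, the remaining coordinates, chosen so that $x_\alpha=\tilde N_{\alpha\alpha}$ for $\alpha\le\nu$.

In these coordinates,
$$\mathcal L-\mathcal L_k=\tfrac12\big(\|y\|^2-\|z\|^2-\phi^2\big),\qquad\phi(0)=0,\quad\nabla\phi(0)=0.$$
When $z=0$, the matrix $\tilde N$ is lower triangular apart from its corner. Its determinant is zero, and the cofactor of the corner is close to $\pm\mu_{k+1}\cdots\mu_{k+j}$. Thus $\phi|_{z=0}$ equals $x_1\cdots x_\nu$ times a smooth nonvanishing function.

**Step 3: the slow trajectory.** The center manifold theorem (Kelley, 1967) gives a locally invariant $C^1$ manifold through an equilibrium of a smooth field, tangent to the center subspace of its linearization. Here that subspace is the kernel of the Hessian, namely $\{y=z=0\}$. So the manifold is a graph $(y,z)=h(x)$ with $h(0)=0$ and $Dh(0)=0$.

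In our coordinates GD is the field $-P\nabla\mathcal L$, with $P$ smooth and positive definite. On the graph, invariance gives $(\dot y,\dot z)=Dh\,\dot x=o(\|\nabla\mathcal L\|)$ as $x\to0$. The $(y,z)$ diagonal block of $P$ is invertible, so
$$\|\nabla_{y,z}\mathcal L\|\le C\|\nabla_x\mathcal L\|=C|\phi|\,\|\nabla_x\phi\|.$$
Since $\nabla_{y,z}\mathcal L=(y,-z)-\phi\nabla_{y,z}\phi$, it follows that $\|(y,z)\|\le C|\phi|\|\nabla\phi\|=o(|\phi|)$. Comparison with $z=0$ then gives $|\phi|\asymp|x_1\cdots x_\nu|$ and $\|\nabla_x\phi\|=O(\|x\|^{\nu-1})$. On the graph we therefore have
$$\mathcal L_k-\mathcal L\asymp(x_1\cdots x_\nu)^2,\qquad\|\dot x\|\le C\|x\|^{2\nu-1}.$$

Start on the graph with $x_1=\dots=x_\nu=a>0$ small and the other entries of $x$ zero. The seed is $s\asymp a^{2\nu}$. Doubling $\|x\|$ takes time at least $ca^{2-2\nu}\asymp\Phi_{2\nu}(s)$. Until then $\sigma_{k+1}=O(a)<b$. ∎

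### D.2 Proof of Proposition 3

Let $W_1$ have rows $\mathbf a^\top,\mathbf b^\top$, and let $W_2$ have columns $\mathbf a,-\mathbf b$. Then $W=\mathbf a\mathbf a^\top-\mathbf b\mathbf b^\top$. GD preserves this form, with $\dot{\mathbf a}=-G\mathbf a$ and $\dot{\mathbf b}=G\mathbf b$. For $\Gamma=\mathbf a\mathbf a^\top+\mathbf b\mathbf b^\top$ we get
$$\dot G=-G\Gamma-\Gamma G,\qquad\dot\Gamma=-GW-WG.$$
Write $\kappa=\Gamma_{11}$, $\xi=\Gamma_{12}$, $G_{11}=\xi^4y_1$ and $G_{12}=\xi^3y_2$. For $\kappa$ near a fixed $\kappa_0>1$, bounded $y$ and small $\xi>0$, these numbers determine $\mathbf a$ and $\mathbf b$, with $a_1,b_1>0$, through
$$2a_1^2=\kappa+1+G_{11},\quad2b_1^2=\kappa-1-G_{11},\quad2a_1a_2=\xi+G_{12},\quad2b_1b_2=\xi-G_{12}.$$
In particular $G_{22}=-\xi^2/(\kappa^2-1)+O(\xi^4)$ and $\Gamma_{22}=O(\xi^2)$. The flow becomes
$$\dot\xi=-y_2\xi^3+O(\xi^5),\qquad\dot\kappa=O(\xi^4),$$
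$$\dot y_1=-2\kappa y_1-2y_2+O(\xi^2),\qquad\dot y_2=-\kappa y_2+\frac1{\kappa^2-1}+O(\xi^2).$$
Without the error terms, the last two equations form a stable linear system. Its rest point is $y_2^*=1/(\kappa(\kappa^2-1))$, $y_1^*=-y_2^*/\kappa$.

Start at $\kappa=\kappa_0$, $y=y^*(\kappa_0)$ and a small $\xi_0>0$. While $(\kappa,y)$ stays in a fixed small neighborhood of its initial value, $-\dot\xi\asymp\xi^3$. Hence $\kappa$ has total variation $O(\xi_0^2)$, and stability gives $y=y^*(\kappa_0)+O(\xi_0^2)$. For small $\xi_0$ the neighborhood is therefore never left.

It follows that $\xi\to0$ and that $\kappa(t)$ tends to a limit $\kappa=\kappa_0+O(\xi_0^2)$. Then $y\to y^*(\kappa)$ and $\xi^2\sim\kappa(\kappa^2-1)/(2t)$. Finally, $\sigma_1=1+G_{11}+O(\xi^6)$ and $\sigma_2=|G_{22}|+O(\xi^6)$. Substitution gives both asymptotics, and $\kappa_0>1$ was arbitrary. ∎
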